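# An Algorithm for Simulating Local Queries, and the Complexity of Agnostic Learning With Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A membership query is $r$-local if it lies within Hamming distance $r$ of a random example. Awasthi, Feldman and Kanade (2013) proved that constant locality does not help agnostic learning under the uniform distribution. They asked whether locality $O(\log n)$ helps for parities of $O(\log n)$ variables. We show that it does not: a polynomial-time learner with such queries yields one without queries, even for decision trees. Our reduction perturbs each example and surrounds it with a piece of a random cover of the hypercube. We also give matching algorithms. For accuracy $\epsilon=e^{-\ell}\ge 1/n$ and $r\ge 40\ell$, agnostically learning parities takes time $n^{\Theta(1+\ell/\ln(r/\ell))}$, where the lower bound assumes the hardness of sparse noisy parities. The same algorithm learns polynomial-size DNF formulas in polynomial time with locality $(\log n)^{1+\gamma}$, for every fixed $\gamma>0$.

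## 1 Introduction

A learner that cannot make progress on its data may perturb the examples it has and ask a teacher to label the results. Small perturbations keep the new points recognizable to the teacher. It is natural to ask how large they must be before they give a computational advantage.

Awasthi, Feldman and Kanade [1] formalized this setting through *local membership queries*. With unrestricted queries and uniform inputs, parities and decision trees are agnostically learnable in polynomial time [8, 9, 13], and DNF formulas are PAC learnable in polynomial time [10]. None of this is known from examples alone. The authors of [1] asked whether $O(\log n)$-local queries help to agnostically learn parities of logarithmic size. They also asked whether any interesting class is agnostically learnable in their model, and whether DNF formulas are learnable in polynomial time.

### 1.1 Contributions

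We give an algorithm, called Echo, that runs a local-query learner on random examples alone. Whenever the learner asks for an example, Echo:

1. Draws one labeled point.
2. Perturbs it, and hands the perturbed point to the learner.
3. Generates a short list of random balls around the perturbed point.
4. Answers every nearby query from this list, with either the original label or a stored random sign.

#### 1.1.1 Limits of Local Queries

Theorem 1 answers the first question in the negative. If $O(\log n)$-local queries suffice to agnostically learn logarithmic-size parities in polynomial time, then so do random examples, and the same holds for decision trees. This statement is unconditional. If sparse noisy parities are hard, then even locality $n^{o(1)}$ does not give polynomial time (Corollary 1).

#### 1.1.2 Effectiveness of Local Queries

Theorem 3 finds the heavy Fourier coefficients of an arbitrary bounded function with local queries. Table 1 compares the resulting running times with our lower bounds.

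| Locality | Time sufficient for all parities | Time necessary, under Hypothesis 1 |
|---|---|---|
| $r\ge 40\ell$ | $n^{O(1+\ell/\ln(r/\ell))}$ | $n^{\Omega(1+\ell/\ln(r/\ell))}$ |
| $1\le r\le 40\ell$ | $n^{O(r\epsilon^{-2/r})}$ | $n^{\Omega(\min\{r\epsilon^{-1/(16r)},\ \log n\})}$ |

*Table 1. Agnostic learning of parities, for $1/n\le\epsilon\le 2^{-10}$ and $\ell=\ln(1/\epsilon)$.*

Thus, at accuracy $1/n$ and under Hypothesis 1, polynomial time is possible exactly when $r=n^{\Omega(1)}$. At any fixed accuracy, single bit flips suffice to agnostically learn all parities in polynomial time.

For DNF formulas we obtain polynomial time at locality $(\log n)^{1+\gamma}$ (Corollary 3). We do not settle the DNF question at locality $O(\log n)$ itself.

### 1.2 Outline

Section 2 reviews earlier work, and Section 3 fixes the model. Echo is described in Section 4 and analyzed in Section 5. Section 6 gives the trade-off between locality and time, and Section 7 concludes. Deferred proofs are in the appendices.

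## 2 Related Work

### 2.1 Local Membership Queries

The closest work is [1]. It shows that, for constant $r$, local queries do not help agnostic learning under the uniform distribution. Its reduction embeds the examples in an error-correcting code and loses a factor $n^{\Theta(r)}$. On parities of size $k$, our loss is polynomial in $\binom{k+r}{k}$ and independent of $n$. The same paper learns DNF formulas in time $n^{O(\log\log n)}$ with locality $O(\log n)$, which is one endpoint of our Corollary 3.

Bary-Weisberg et al. [2] prove lower bounds for large locality in the distribution-free setting, where the reduction may choose a well-separated support. Lange and Qiao [14] study the limits of queries in the different model of testable learning.

### 2.2 Data Expansion and Random Covers

Our choice of problem was suggested by de Wynter's Agora algorithm [5]. It creates data by sampling near known points, labels the new points imperfectly, and analyzes them through a cover of the instance space by balls. Our reduction has similar ingredients, and relies on none of the theorems in [5]. The cover we use, with ordered balls and geometric radii, is adapted from the graph decomposition of Linial and Saks [15].

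### 2.3 Fourier Search and Boosting

The algorithms of Goldreich and Levin [8] and Kushilevitz and Mansour [13] split the spectrum along the coordinates in a fixed order, which needs locality linear in $n$. We choose the coordinate adaptively, and make a guess when no coordinate splits the spectrum evenly. This is the generalized halving strategy of exact learning (see Bshouty et al. [4]), applied to Fourier weight.

Our boosting step is that of Kalai and Kanade [11] and Feldman [6]. We pass from Fourier coefficients to DNF formulas through the work of Kalai et al. [12] and Feldman [7].

## 3 Background: Notation and Definitions

### 3.1 Notation

Let $X=\mathbb F_2^n$ carry the uniform distribution, and let $|x|$ denote Hamming weight. Write $\langle f,g\rangle=\mathbb E[f(x)g(x)]$, $\chi_s(x)=(-1)^{s\cdot x}$ and $\hat f(s)=\langle f,\chi_s\rangle$. Boolean functions take values in $\{\pm1\}$.

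For $0<\rho<1$, a *noise vector* $e\in X$ has independent coordinates, each equal to $1$ with probability $(1-\rho)/2$. Let $S_\rho h(z)=\mathbb E_e[h(z+e)]$, so that $\langle S_\rho h,\chi_s\rangle=\rho^{|s|}\hat h(s)$.

A *source with mean* $g:X\to[-1,1]$ produces independent pairs $(z,b)$, with $z$ uniform, $b\in\{\pm1\}$ and $\mathbb E[b\mid z]=g(z)$.

### 3.2 Problem Statement

An *$r$-local* algorithm receives uniform examples $(x,f(x))$. It may also ask for $f(y)$ at any $y$ within distance $r$ of an example already received.

It *agnostically learns* a class $\mathcal C$ with accuracy $\epsilon$ if, for every Boolean $f$, it outputs with probability at least $9/10$ a Boolean circuit $h$ such that

$$\Pr[h\ne f]\le\min_{c\in\mathcal C}\Pr[c\ne f]+\epsilon .$$

Equivalently, $\langle h,f\rangle\ge\max_c\langle c,f\rangle-2\epsilon$. By convention, the time bound of a learner is at least $n/\epsilon$.

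Let PAR be the class of parities $\chi_s$ with $|s|\le\log_2 n$. Let DT be the class of decision trees with at most $n$ leaves, which contains PAR. Other logarithmic and polynomial sizes reduce to these by adding dummy variables.

In the *noisy $k$-parity problem* we are given a source with mean $\chi_s/2$, where $|s|\le k$, and must find $s$ with probability at least $3/4$.

**Hypothesis 1.** For $1\le k\le\log_2 n$, the noisy $k$-parity problem requires expected time $n^{\Omega(k)}$.

This is a standard assumption. It holds for statistical query algorithms [3], and known algorithms improve only the constant in the exponent [18]. We use it only for the lower bounds in Corollary 1.

### 3.3 The Random Cover

Fix a source with mean $g$, an integer $r\ge1$ and a rational $\rho\in(0,1)$. Set

$$q=\frac{1-\rho}{1+\rho},\qquad \beta=q^{2r},\qquad \delta_M=\frac{2M^2}{\beta}\,e^{-\rho^2n/4}.$$

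Call a nonnegative integer variable $t$ *geometric* if $\Pr[t\ge i]=q^i$ for all $i\ge0$.

**Definition 1 (The random cover).** Draw independent *balls* $(z_j,b_j,t_j,\sigma_j)$ for $j=1,2,\dots$. The pair $(z_j,b_j)$ comes from the source, the radius $t_j$ is geometric, and $\sigma_j$ is a uniform sign, all independently.

The *depth* of $y$ in ball $j$ is $d_j(y)=t_j-|y+z_j|$. The *owner* of $y$ is the least $j$ with $d_j(y)\ge r$, which exists almost surely. With $j$ the owner of $y$, define

$$F(y)=\begin{cases}b_j&\text{if } d_j(y)\ge 3r,\\ \sigma_j&\text{otherwise.}\end{cases}$$

Points deep inside their owner inherit the label of its center. The remaining points form a buffer, which prevents a learner from seeing two source labels near the same example.

**Definition 2 (View).** Given $x$, let $J$ be the least index with $d_J(x)\ge2r$. The *view* of $x$ consists of $x$, the single label $b_J$, and the ordered list of triples $(z_j,t_j,\sigma_j)$ with $j\le J$ and $d_j(x)\ge0$.

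## 4 The Echo Algorithm

The function $F$ is far too large to construct. Echo samples only the views that the learner needs, and samples them independently.

**Algorithm 1 (Echo).** *Input:* an $r$-local learner $A$ with time bound $T$, a source, and $\rho$.

1. Run $A$. When it requests an example:
   - Draw independent triples $(e_i,d_i,\sigma_i)$, consisting of a noise vector, a geometric variable and a uniform sign. Stop at the first index $m$ with $d_m\ge2r$.
   - Draw $(z,b)$ from the source, and set $x=z+e_m$.
   - Store the view consisting of $x$, the label $b$, and the list $(x+e_i,\ |e_i|+d_i,\ \sigma_i)_{i\le m}$.
   - Give $x$ to $A$, labeled from this view by the rule in step 2.
2. When $A$ queries $y$, take the first stored view whose point is within distance $r$ of $y$. Find the first ball in its list in which $y$ has depth at least $r$. Answer with the view's label if that depth is at least $3r$, and with the ball's sign otherwise.
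3. Return the output of $A$. If $A$ exceeds its time bound, makes an illegal query or outputs no circuit, return a constant function.

**Remark.** Each list has expected length $1/\beta$. Our choices of $\rho$ have $O(\log n)$ bits, so Echo uses at most $T$ examples and expected time $\mathrm{poly}(n,T,1/\beta)$.

## 5 Correctness

The goal of this section is the following result.

**Theorem (1, Informal).** *Logarithmically local queries do not help to agnostically learn small parities or decision trees in polynomial time.*

### 5.1 Outline of the Proof

A view determines $F$ near its point (Lemma 1), Echo samples a single view exactly (Lemma 2), and different views are almost independent (Lemma 3). The learner therefore behaves as if it were learning $F$. Our main technical lemma, Lemma 4, converts its guarantee on $F$ into a guarantee on the source. Boosting (Lemma 5) then finishes the proof.

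### 5.2 Proof of the Main Technical Lemma

**Lemma 1.** *If $|x+y|\le r$, then the rule in step 2, applied to the view of $x$, returns $F(y)$.*

*Proof.* The depths of $x$ and $y$ in any ball differ by at most $r$. Let $j$ be the owner of $y$. Since $d_J(y)\ge r$, we have $j\le J$. Also $d_j(x)\ge0$. Hence ball $j$ is listed, and the rule finds it. If $d_j(y)\ge3r$, then $d_j(x)\ge2r$, so $j=J$ and the required label is $b_J$. ∎

**Lemma 2.** *A view generated in step 1 has the law of the view of a uniform point in the random cover. Moreover, for every fixed Boolean $h$,*

$$\mathbb E_{x,F}[h(x)F(x)]=\beta\langle S_\rho h,g\rangle .$$

*Proof.* Fix $x$. The balls in which $x$ has nonnegative depth form an i.i.d. sequence. Describe such a ball by $e=x+z$ and $d=t-|e|$. The probability of $(e,d)$ is proportional to $q^{|e|}q^{d}$. Since $q/(1+q)=(1-\rho)/2$, it follows that $e$ is a noise vector and $d$ is an independent geometric variable. The label has conditional mean $g(x+e)$.

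In step 1, $z$ is uniform and independent of the triples. Hence so is $x=z+e_m$, and $b$ has conditional mean $g(x+e_m)$. The two laws agree.

For the identity, consider the first $i$ with $d_i\ge r$. It satisfies $d_i\ge3r$ with probability $\beta$, and this event depends only on the depths. When it occurs, $i=m$ and $h(x)F(x)=h(z+e_m)\,b$, which has mean $\langle S_\rho h,g\rangle$. Otherwise $F(x)=\sigma_i$, which contributes zero. ∎

**Lemma 3.** *The views of $M$ independent uniform points in one random cover are within total variation distance $\delta_M$ of $M$ independent views.*

*Proof.* In Appendix A. ∎

**Lemma 4.** *Let $A$ be an $r$-local agnostic learner for any class $\mathcal C$, with accuracy $\epsilon$ and time bound $T$. Suppose $\delta_{T+2}\le\epsilon^2/1000$. Then, with probability at least $4/5$, Echo returns an $h$ such that*

$$\langle S_\rho h,g\rangle\ \ge\ \max_{c\in\mathcal C}\langle S_\rho c,g\rangle-\frac{4\epsilon}{\beta}.\tag{1}$$

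*Proof.* Write $\delta=\delta_{T+2}$ and $\mu(h)=\beta\langle S_\rho h,g\rangle$. We compare two experiments with views at points $x_1,\dots,x_{T+2}$. In the first, all views come from one random cover. In the second, they are independent. In both, $h$ is computed as in Algorithm 1 from the first $T$ views and the coins of $A$. By Lemma 1, the first experiment is a true run of $A$ on $F$. By Lemma 2, the second is a run of Echo.

Let $y_i$ be the label that the $i$th view assigns to $x_i$, and let

$$Z=\big(h(x_{T+1})y_{T+1}-\mu(h)\big)\big(h(x_{T+2})y_{T+2}-\mu(h)\big).$$

In the second experiment, given $h$, the two factors are independent and have mean zero by Lemma 2. Hence $\mathbb E Z=0$. In the first, $\mathbb E[Z\mid F,h]=(\langle h,F\rangle-\mu(h))^2$. Since $|Z|\le4$, Lemma 3 gives

$$\mathbb E\big[(\langle h,F\rangle-\mu(h))^2\big]\le8\delta .$$

The same argument applies to a fixed maximizer $c$ in (1). By Markov's inequality, both $|\langle h,F\rangle-\mu(h)|$ and $|\langle c,F\rangle-\mu(c)|$ are at most $\epsilon$, except with probability $16\delta/\epsilon^2\le0.016$.

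With probability at least $0.9$ we also have $\langle h,F\rangle\ge\langle c,F\rangle-2\epsilon$. So $\mu(h)\ge\mu(c)-4\epsilon$ with probability at least $0.884$ in the first experiment. This event depends only on $h$. Its probability in the second experiment is therefore at least $0.884-\delta\ge4/5$. ∎

### 5.3 From Weak to Strong Learning

We use the following form of agnostic boosting [6, 11].

**Lemma 5.** *Let $0<\alpha\le\epsilon$ and $k=\lceil\log_2(n/\epsilon)\rceil$. Suppose a procedure is given access to $R:X\to[-1,1]$ and returns a list of Boolean circuits. Suppose that, whenever $|\hat R(s)|\ge\epsilon/n$ for some $|s|\le k$, the list contains with probability at least $1/2$ an $h$ with $\langle h,R\rangle\ge\alpha$.*

*Then DT is agnostically learnable with accuracy $2\epsilon$, in time polynomial in $n$, $1/\alpha$ and the time of the procedure. In every call, $R(x)$ is computed from $x$ and $f(x)$ alone, so locality is preserved.*

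*Proof.* In Appendix B. ∎

### 5.4 Proof of Theorem 1

**Theorem 1.** *The following are equivalent, where "learnable" means agnostically learnable in time $\mathrm{poly}(n/\epsilon)$.*

1. *PAR is learnable with $O(\log(n/\epsilon))$-local queries.*
2. *DT is learnable with $O(\log(n/\epsilon))$-local queries.*
3. *PAR is learnable from random examples.*
4. *DT is learnable from random examples.*

*Proof.* Statement 4 implies statements 2 and 3, and each of those implies statement 1. Assume statement 1, with locality at most $C\ln(n/\epsilon)$ for an integer $C\ge1$. We construct the procedure of Lemma 5 without queries.

Let $N=\max\{2^k,N_0\}$ for a large constant $N_0$. Then $N\ge n/\epsilon$ and $N=O(n/\epsilon)$. Append $N-n$ uniform dummy coordinates to each example, and draw a random label with mean $R(x)$. Separately, do the same for $-R$. If $|\hat R(s)|\ge\epsilon/n$ for some $|s|\le k$, then one of these two sources has a mean $g$ with $\hat g(s)\ge1/N$.

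Run Echo on this source in dimension $N$, with the learner's accuracy set to $\epsilon'$, where

$$\rho=\frac1{12C},\qquad a=\lceil\log_2(12C)\rceil,\qquad \epsilon'=\frac{N^{-2a-3}}{64}.$$

Since $\ln(1/q)\le3\rho$ and $r\le C\ln(N/\epsilon')$, we have $\beta\ge e^{-6\rho r}\ge(\epsilon'/N)^{1/2}$. Since $|s|\le\log_2N$, the parity $\chi_s$ belongs to PAR in dimension $N$, and

$$\langle S_\rho\chi_s,g\rangle\ge N^{-a-1},\qquad \frac{4\epsilon'}{\beta}\le\frac{N^{-a-1}}2 .$$

The quantities $T$, $1/\beta$ and $1/\epsilon'$ are polynomial in $N$, while $\rho$ is constant. So the condition of Lemma 4 holds once $N_0$ is large. With probability at least $4/5$ we obtain an $h$ with $\langle S_\rho h,g\rangle\ge2\alpha$, where $\alpha=N^{-a-1}/4$.

This correlation is an average, over noise vectors $e$ and dummy values $u$, of the correlation between $R$ and $x\mapsto\pm h((x,u)+e)$. A random pair $(e,u)$ therefore gives correlation at least $\alpha$ with probability at least $\alpha$. We list $O(1/\alpha)$ such circuits for each source, with both signs. We also stop Echo at a large constant multiple of its expected time. The resulting procedure satisfies Lemma 5, and statement 4 follows after halving $\epsilon$. ∎

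## 6 Time Bounds

Tuning $\rho$ gives a lower bound at each locality. Let

$$\Gamma(k,r)=(1+k/r)^r(1+r/k)^k .$$

**Theorem 2.** *Let $n$ be sufficiently large, $1\le k\le n$, $1\le r\le n^{1/3}$ and $\epsilon\le\Gamma(k,r)^{-4}/32$. Suppose a class containing all parities of size at most $k$ has an $r$-local agnostic learner with accuracy $\epsilon$ and time bound $T\le\exp(n^{1/4})$. Then noisy $k$-parity is solvable in expected time $T^{O(1)}$.*

*Proof.* Take $\rho=k/(k+r)$. Then $1/q=1+2k/r\le(1+k/r)^2$, so $\beta\rho^k\ge\Gamma(k,r)^{-4}\ge32\epsilon$. In particular $1/\beta\le1/\epsilon\le T$. Also $\rho^2n/4\ge n^{1/3}/16$, so the condition of Lemma 4 holds.

For $g=\chi_s/2$, inequality (1) gives

$$\hat h(s)\ge1-\frac{8\epsilon}{\beta\rho^k}\ge\frac34 .$$

Thus $h$ differs from $\chi_s$ on at most $1/8$ of $X$. Let $u_i$ be the $i$th unit vector. For uniform $x$, the product $h(x)h(x+u_i)$ equals $(-1)^{s_i}$ with probability at least $3/4$. We can evaluate $h$ anywhere, so majority votes over $O(\log n)$ trials per coordinate recover $s$. ∎

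For the upper bounds, let $f:X\to[-1,1]$. A *pattern* $P$ assigns bits to some of the coordinates. Write $s\sim P$ if $s$ agrees with $P$, and let $W(P)=\sum_{s\sim P}\hat f(s)^2$. Given a rational threshold $0<\theta<1$, let $D\ge1$ satisfy

$$\sum_{s\sim P}|s|\,\hat f(s)^2\le D\cdot W(P)\quad\text{whenever } W(P)\ge\theta^2/2.\tag{2}$$

The choice $D=n$ is always valid.

**Theorem 3.** *A list containing every $s$ with $|\hat f(s)|\ge\theta$ can be found with probability at least $0.99$ in each of the following ways.*

*(a) For any integer $K\ge2$, with locality $1+4K\ln(2/\theta^2)$ and in time*

$$\mathrm{poly}(n,K,1/\theta)\cdot(2/\theta^2)^{\ln D/\ln K}.$$

*(b) For any integer $r\ge1$, with locality $r$ and in time $\mathrm{poly}(1/\theta)\cdot n^{O(r\theta^{-2/r})}$.*

*Proof.* In Appendix C. ∎

The following three consequences are proved in Appendix D.

**Corollary 1.** *The upper bounds in Table 1 hold for agnostically learning all parities. Under Hypothesis 1, its lower bounds hold already for PAR, and hence for DT.*

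**Corollary 2.** *For every $0<\gamma\le1$, DT is agnostically learnable with locality $O(n^\gamma\log(n/\epsilon))$ in time $(n/\epsilon)^{O(1/\gamma)}$.*

**Corollary 3.** *Let $\Lambda=\ln(nt/\epsilon)$, and let $K\ge2$ be an integer. If $f$ is a $t$-term DNF formula, it can be learned to error $\epsilon$ with locality $O(K\Lambda)$ in time*

$$\mathrm{poly}(K)\cdot(nt/\epsilon)^{O(1+\log\Lambda/\log K)}.$$

*In particular, for $0<\gamma\le1$, locality $O(\Lambda^{1+\gamma})$ gives time $(nt/\epsilon)^{O(1/\gamma)}$.*

### 6.1 Discussion

The two sides of Table 1 reflect the same rate of exchange when $r\gg\ell$. In the reduction, hiding one more variable of the parity costs a factor of about $r/k$ in correlation. In the algorithm, guessing one coordinate costs a factor $n$ in time and reduces the remaining Fourier weight by a factor of about $r/\ell$. Both processes stop after $\Theta(\ell/\ln(r/\ell))$ steps.

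For DNF formulas, the spectrum lies almost entirely on sets of polylogarithmic size. A guess then costs only a polylogarithmic factor, which explains the gap between Corollaries 2 and 3.

## 7 Concluding Remarks

Under the uniform distribution, a learner can itself generate labeled neighborhoods of logarithmic radius, at a polynomial loss in low-degree correlation. This is why a teacher restricted to such neighborhoods cannot make agnostic learning of small parities efficient.

Two questions remain. The first is whether DNF formulas are learnable in polynomial time at locality $O(\log n)$. Our lower bound does not apply there, since $F$ need not have a small DNF formula. The second concerns $r\ll\ln(1/\epsilon)$, where our bounds differ in the constant multiplying $1/r$ in the power of $\epsilon$.

## Appendices

### A Proof of Lemma 3

Give the balls the arrival times of a rate-one Poisson process. They then form a marked Poisson process $\Pi$. Condition on the points $x_1,\dots,x_M$. Let $E_i$ be the set of possible balls in which $x_i$ has nonnegative depth. The view of $x_i$ is a function of the restriction $\Pi|_{E_i}$.

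Let $\Delta$ be the set of balls that belong to $E_i$ for at least two indices $i$. Take independent copies $\Pi^{(1)},\dots,\Pi^{(M)}$ of $\Pi$, and define

$$\Pi_i=\Pi|_{E_i\setminus\Delta}\ \cup\ \Pi^{(i)}|_{E_i\cap\Delta}.$$

Each $\Pi_i$ has the law of $\Pi|_{E_i}$. The $\Pi_i$ are independent, because the sets $E_i\setminus\Delta$ are disjoint. They therefore yield independent views.

The views of $x_i$ computed from $\Pi$ and from $\Pi_i$ coincide unless one of them lists a ball in $\Delta$. Each list is an i.i.d. sequence stopped at a time of mean $1/\beta$. By Wald's identity, it meets $\Delta$ with probability at most $\Pr[\Delta\mid E_i]/\beta$.

Now average over the points. By the description of the balls in Lemma 2, $\Pr[\Delta\mid E_i]$ has mean at most $(M-1)\kappa$, where

$$\kappa=\Pr\big[|u|\le|e|+d\big].$$

Here $u$ is uniform, $e$ is a noise vector and $d$ is geometric, all independent. For every integer $j$, positive or not, $\Pr[d\ge j]\le q^{j/2}$. Hence

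$$\kappa\le\mathbb E\,q^{(|u|-|e|)/2}=\left(\frac{1+\sqrt q}{2}\cdot\frac{1+\sqrt q}{1+q}\right)^n=\left(\frac{1+\sqrt{1-\rho^2}}2\right)^n\le e^{-\rho^2n/4}.$$

A union bound over the $2M$ lists shows that the coupling fails with probability at most $\delta_M$. ∎

### B Proof of Lemma 5

Truncate an optimal tree at depth $k$, and call the result $c$. This increases its error by at most $n2^{-k}\le\epsilon$. The function $c$ has degree at most $k$. It also satisfies $\sum_s|\hat c(s)|\le n$, because the indicator of each leaf has Fourier $\ell_1$-norm one.

Define

$$\omega(u)=\min\{1,\max\{0,1-u\}\},\qquad \phi(u)=\int_u^\infty\omega(v)\,dv .$$

Maintain a real function $H$, initially zero. Let $\Phi(H)=\mathbb E\,\phi(fH)$ and $R=f\cdot\omega(fH)$. Since $\omega$ is 1-Lipschitz, every Boolean $h$ satisfies

$$\Phi(H+\lambda h)\le\Phi(H)-\lambda\langle h,R\rangle+\lambda^2/2 .$$

In each round, call the procedure $O(\log(2/\alpha))$ times, and add $-\operatorname{sgn}H$ to the combined list, with $\operatorname{sgn}0=1$. Estimate each member's correlation with $R$ to within $\alpha/4$. If some member $h$ has estimate at least $3\alpha/4$, replace $H$ by $H+\alpha h/2$. Otherwise output $\operatorname{sgn}H$.

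Each update lowers $\Phi$ by at least $\alpha^2/8$. Since $\Phi(0)=1/2$ and $\Phi\ge0$, there are at most $4/\alpha^2$ updates. Polynomially many samples make all rounds succeed with probability at least $9/10$.

At termination, $|\hat R(s)|<\epsilon/n$ for all $|s|\le k$, so $\langle R,c\rangle\le\epsilon$. Also $\langle R,-\operatorname{sgn}H\rangle\le\alpha\le\epsilon$. Where $\operatorname{sgn}H\ne f$, we have $\omega(fH)=1$. Elsewhere, $f\cdot(c-\operatorname{sgn}H)\le0$ and $\omega(fH)\le1$. Therefore

$$\langle f,c-\operatorname{sgn}H\rangle\le\langle R,c-\operatorname{sgn}H\rangle\le2\epsilon .$$

The error of $\operatorname{sgn}H$ thus exceeds that of $c$ by at most $\epsilon$. ∎

### C Proof of Theorem 3

**Part (a).** Let $a$ be uniform among the vectors supported on the coordinates assigned by $P$. Extend $P$ by zeros to define $\chi_P$. Expanding $f$ in the Fourier basis gives

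$$W(P)=\mathbb E_{x,a}[f(x)f(x+a)\chi_P(a)].$$

So the weight of a pattern with $j$ assigned coordinates can be estimated with $j$-local queries.

Put $w=\theta^2$ and $\eta=w/(16K)$. When a weight is first needed, compute and store an estimate $\tilde W$, with error at most $\eta$ except with probability $3^{-n}/100$. This takes time $\mathrm{poly}(n,K,1/\theta)$. There are $3^n$ patterns, so we may assume that all estimates are accurate.

Write $P_{i,b}$ for $P$ with the free coordinate $i$ set to $b$. Starting from the empty pattern, *visit* $P$ as follows.

1. If $\tilde W(P)<3w/4$, return. Otherwise call this node *live*.
2. *Split.* If some free $i$ has $\min_b\tilde W(P_{i,b})\ge\tilde W(P)/(2K)$, choose one such $i$. Visit $P_{i,0}$ and $P_{i,1}$, and return.
3. *Guess.* Otherwise, for each free $i$, let $m_i$ maximize $\tilde W(P_{i,m_i})$. Output the completion of $P$ by the bits $m_i$. Then visit $P_{i,1-m_i}$ for every free $i$.

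*Completeness.* Suppose $|\hat f(s)|\ge\theta$. Every visited pattern that agrees with $s$ is live. At such a node, either $s$ is output or some child agrees with $s$. Each step assigns a new coordinate, so $s$ is eventually output.

*Locality.* A live node has $W(P)\ge w/2$, so $2\eta\le W(P)/(4K)$. At a split, each child has weight at least $W(P)/(2K)-2\eta\ge W(P)/(4K)$. Each therefore has weight at most $(1-1/(4K))W(P)$. At a guess, each child has weight at most $W(P)/(2K)+2\eta\le W(P)/K$.

The root has weight at most one. Hence a live node has depth at most $4K\ln(2/w)$, and the number $G(P)$ of guesses on the path to it is at most $\ln(2/w)/\ln K$. Apart from the root, we only estimate one-coordinate extensions of live patterns. This gives the stated locality.

*Time.* A split preserves total weight. At a guess, $W(P_{i,1-m_i})\le W(P)/2$, so this child is the lighter of the two extensions at $i$. By (2),

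$$\sum_{i\text{ free}}W(P_{i,1-m_i})\le\sum_{i\text{ free}}W(P_{i,1})\le D\cdot W(P).$$

By induction on the depth, the sum of $W(P)D^{-G(P)}$ over the live nodes at any one depth is at most one. Each depth thus has at most

$$\frac2w\,D^{\ln(2/w)/\ln K}=\frac2w\left(\frac2w\right)^{\ln D/\ln K}$$

live nodes. There are at most $n+1$ depths, and each live node needs at most $2n$ further estimates.

**Part (b).** Index a matrix $Q$ by the vectors of weight at most $r$, and set $Q(a,a')=\mathbb E_x[f(x+a)f(x+a')]$. With $v_s=(\chi_s(a))_a$, we have

$$Q=\sum_s\hat f(s)^2\,v_sv_s^{\mathsf T}.$$

Using $r$-local queries, estimate every entry to within $(n+1)^{-r}$. This takes time $n^{O(r)}$ and gives a symmetric rational matrix $\tilde Q$ with $\|\tilde Q-Q\|\le1$ in operator norm.

Let $Q_j$ and $\tilde Q_j$ be the principal submatrices indexed by vectors supported on the first $j$ coordinates. A prefix $p\in\mathbb F_2^j$ *passes* if

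$$\tilde Q_j+I\succeq\theta^2v_pv_p^{\mathsf T}.$$

This test takes time polynomial in the size of the matrix. We extend passing prefixes one bit at a time and output those of length $n$. If $|\hat f(s)|\ge\theta$, then every prefix of $s$ passes.

It remains to count the passing prefixes of each length. Each satisfies $Q_j+2I\succeq\theta^2v_pv_p^{\mathsf T}$. Suppose they shatter a set of $d$ coordinates, meaning that they realize all $2^d$ assignments to it. Restrict to the $m=\sum_{i\le r}\binom di$ indices supported on this set, and call the resulting submatrix $Q'$. For every $u\in\mathbb F_2^d$,

$$v_u^{\mathsf T}(Q'+2I)v_u\ge\theta^2m^2 .$$

The average of $v_uv_u^{\mathsf T}$ over $u$ is the identity. So the left side has average $\operatorname{tr}(Q'+2I)\le3m$, and $m\le3/\theta^2$. If $d\ge r$, then $m\ge(d/r)^r$. In either case,

$$d\le d^*:=r(3/\theta^2)^{1/r}.$$

By the Sauer–Shelah lemma [17], a family of strings of a common length at most $n$ that shatters no set larger than $d^*$ has at most $(n+1)^{d^*}$ members. The time bound follows. ∎

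### D Proofs of the Corollaries

**Corollary 1, upper bounds.** Apply Theorem 3 with $\theta=\epsilon$, and add both constant functions to the list of parities. Some member then has correlation at least $\max_s\hat f(s)-\epsilon$. Estimate all correlations to within $\epsilon/2$ and return the best member. Its excess error is at most $\epsilon$.

Part (b) gives the second row of Table 1. For the first row, use part (a) with $D=n$ and $K=\lfloor r/(13\ell)\rfloor$. The locality is at most $1+12K\ell\le r$, and $\ln K=\Omega(\ln(r/\ell))$.

**Corollary 1, lower bounds.** We have $T\ge n$, so the claim is trivial when the stated exponent is bounded by a constant. This covers $r>n^{1/3}$, and also the case where the integer $k$ below is zero. The claim is likewise trivial if $T>\exp(n^{1/4})$.

Otherwise we apply Theorem 2 and Hypothesis 1. Since $\epsilon\le2^{-10}$, it suffices to choose $k\le\log_2n$ with $\ln\Gamma(k,r)\le\ell/8$. Note that $\Gamma$ is increasing in $k$.

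- If $r\ge40\ell$, let $\lambda=\ln(r/\ell)$, $k_0=\ell/(100\lambda)$ and $k=\lfloor k_0\rfloor$. Then
$$\ln\Gamma(k,r)\le k_0\big(1+\ln(1+r/k_0)\big)\le k_0(1+2\lambda+\ln200)\le\ell/8 .$$
- If $r\le\ell/32$, let $k=\lfloor\min\{r\epsilon^{-1/(16r)},\log_2n\}\rfloor$. Then
$$\ln\Gamma(k,r)\le r+r\ln(1+k/r)\le2r+\ell/16\le\ell/8 .$$
- In the remaining range, $r\epsilon^{-1/(16r)}=O(\ell)$. The learner is also $\lceil40\ell\rceil$-local, so the first case gives $T\ge n^{\Omega(\ell)}$. ∎

**Corollary 2.** Apply Theorem 3(a) to $R$ with $\theta=\epsilon/n$, $D=n$ and $K=\lceil n^\gamma\rceil+1$. Return both signs of every listed parity. This is a procedure for Lemma 5 with $\alpha=\epsilon/n$. ∎

**Corollary 3.** We use two published results.

- A DNF formula of width $v$ has Fourier weight at most $\zeta$ above degree $O(v\log(1/\zeta))$ [16].
- Suppose all Fourier coefficients of a $t$-term DNF formula are given to within $\theta=\epsilon/(5(2t+1))$, as a vector with $O(\theta^{-2})$ nonzero entries. Then a hypothesis of error at most $\epsilon$ can be computed with high probability in time $\mathrm{poly}(n,t,1/\epsilon)$, without further access to the formula [7, Corollary 3.6 and Theorem 4.1].

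Take this $\theta$, and let $\zeta=\theta^2/(20n)$. Deleting the terms of width greater than $\log_2(t/\zeta)$ changes $f$ on at most a $\zeta$ fraction of inputs. It therefore changes $f$ by at most $4\zeta$ in squared $L_2$-norm. By the first result and the triangle inequality, $f$ has Fourier weight at most $10\zeta$ above some degree $d=O(\Lambda^2)$.

Whenever $W(P)\ge\theta^2/2$, it follows that

$$\sum_{s\sim P}|s|\,\hat f(s)^2\le d\,W(P)+10n\zeta\le(d+1)W(P).$$

So (2) holds with $D=O(\Lambda^2)$, and Theorem 3(a) lists the heavy coefficients within the stated time and locality.

Estimate each listed coefficient to within $\theta/4$, and keep the estimates of magnitude at least $3\theta/4$. Set all other entries to zero. The resulting vector is within $\theta$ of $\hat f$ in every entry, and it has at most $4/\theta^2$ nonzero entries by Parseval's identity. The second result now gives the hypothesis. For the last statement, take $K=\lceil\Lambda^\gamma\rceil+1$. ∎
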